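\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cm}{c^{\max}}
\newcommand{\am}{a^{\max}}
\newcommand{\oL}{\overline{\Lambda}}
\newcommand{\uL}{\underline{\Lambda}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uv}{\underline{v}}
\newcommand{\opi}{\overline{\pi}}
\newcommand{\upi}{\underline{\pi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
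\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\hyp}{hyp}
\DeclareMathOperator{\osc}{osc}

\title{\bf The Exact Performance Loss of Approximate Information States in Worst-Case Discounted Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety-critical controller that acts on a compressed memory needs a guarantee on what the compression costs. We study this question for worst-case discounted control with bounded costs and partial observations. Dave, Faros, Venkatesh, and Malikopoulos bound the loss of an $\epsilon$-approximate information state by $2\hat L\epsilon/(1-\gamma)$ when costs are observable and the approximate value iterates are uniformly Lipschitz.

We first replace this bound with an identity that needs neither hypothesis. For every approximate model and every deterministic strategy based on the approximate states, we compute the largest loss over all systems consistent with the model. When costs are hidden, these systems may carry a hidden initial cost; if that is excluded, the formula remains an upper bound. When two dynamic programs attain their minima, a strategy that switches at most once between their control laws minimizes the loss. The usual greedy strategy can be worse by an arbitrarily large factor.

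We then derive explicit bounds. Under the original hypotheses, the bound is halved and the new constant is optimal. For uniformly continuous models, with observable or hidden costs, we give a bound that vanishes with $\epsilon$. For models that over-approximate the system and small $\epsilon$, it is exactly optimal for every subadditive modulus of continuity.
\end{abstract}

\section{Introduction}

Automated vehicles, power networks, and other cyber-physical systems operate for long periods on incomplete measurements. In a \textit{stochastic formulation}, an agent controls such a system by minimizing an expected cost under a prior on the disturbances. When no prior can be trusted, or when every single run must meet a guarantee, one turns to a \textit{non-stochastic formulation} and minimizes the largest feasible cost \cite{BR,Bernhard}. In both cases the agent's memory grows without bound. A common remedy is to compress it into an \textit{approximate information state} (AIS) and to solve a dynamic program (DP) for a model of the compressed process. Bounds on the resulting loss are available for stochastic problems \cite{SSSM,BMNO} and for finite-horizon non-stochastic problems \cite{DVM1,DVM2}. The bound in \cite{DVM2} allows additive costs that the agent does not see, but it grows at least linearly with the horizon.

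For the infinite horizon with discount $\gamma$, the best non-stochastic guarantee we know is that of Dave, Faros, Venkatesh, and Malikopoulos \cite[Theorem 3]{DFVM}. It states that the greedy strategy of an AIS with Hausdorff error $\epsilon$ loses at most
\begin{equation}\label{eq:old}
2\hat L\epsilon/(1-\gamma),\qquad \hat L=\max\{1,\gamma L\},
\end{equation}
provided that \textit{(1) costs are observable} and \textit{(2) all approximate value iterates are $L$-Lipschitz}. The first hypothesis excludes most costs that depend on an unmeasured state. The second can fail even for a Lipschitz model. The result also leaves open how large the loss really is and whether the greedy strategy is the right one.

This paper makes three contributions for problems with bounded costs and deterministic strategies.
(1) We extend the infinite-horizon AIS to hidden costs (Definition \ref{def:ais}) and compute, with no continuity assumption, the exact worst-case loss of every AIS-based strategy for every model (Theorem \ref{thm:exact}a). With hidden costs, exactness refers to systems that may carry a hidden initial cost.
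(2) When two DPs attain their minima, we give a formula for the smallest achievable loss and a strategy that attains it (Theorem \ref{thm:exact}b). It can beat the greedy strategy by any factor (Section \ref{sec:example}).
(3) We halve \eqref{eq:old} and give an explicit bound for all uniformly continuous models (Theorem \ref{thm:bounds}). For over-approximating models and small $\epsilon$, we show that neither bound can be lowered by any AIS-based strategy (Theorem \ref{thm:sharp}).

Several ideas come from earlier work. Paired optimistic and pessimistic value bounds appear in bounded-parameter Markov decision processes \cite{GLD} and in symbolic control \cite{MT,Girard}. Our loss is a minimax regret, which for stochastic models is NP-hard in general \cite{XM} and has been approached by DP under independence assumptions \cite{RLH}. The closest antecedent of Theorem \ref{thm:exact} is due to Hunter, P\'erez, and Raskin \cite{HPR} (see also \cite{CPB}). They express regret in finite discounted-sum games through the best alternative actions along a play, and minimize it with optimistic-then-pessimistic strategies. Their setting corresponds to observable costs with no accuracy requirement on an over-approximating model, so that the benchmark effectively knows the disturbances. At finite accuracy the benchmark must itself face an adversary, and our formula accounts for this and for hidden costs. Rescaling and truncating differences of accrued costs is a device from \cite{BH}. Compounding errors in Lipschitz models are studied in \cite{AML}, H\"older continuity of value functions in \cite{MMR,HP}, and a tight stochastic simulation lemma in \cite{LP}.

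Section \ref{sec:problem} states the problem, and Section \ref{sec:dp} introduces the AIS and two DPs. Section \ref{sec:loss} derives the exact loss and the explicit bounds. Section \ref{sec:example} works through an example, and Section \ref{sec:conclusion} concludes. The lower-bound constructions are in the appendices.

\subsection{Notation and Preliminaries}

\textbf{1) Uncertain Variables:} Following \cite{Nair}, an uncertain variable $X$ is a function on a sample space $\Omega$. We write $[[X|y]]$ for the set of its values on the event $Y=y$. We use $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

\textbf{2) Cost Distributions:} A cost distribution on a set is a function $r$ with values in $[-\infty,0]$ and $\sup r=0$. Its support is $\{r>-\infty\}$. It is an \textit{indicator} if it vanishes on its support.

\textbf{3) Hausdorff Distance:} We write $\mathcal H$ for the Hausdorff distance between non-empty subsets of a metric space. If $f$ is $L_f$-Lipschitz and bounded above on $K$ and $K'$, then
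\begin{equation}\label{eq:haus}
\big|\sup\nolimits_K f-\sup\nolimits_{K'}f\big|\le L_f\,\mathcal H(K,K').
\end{equation}

\section{Problem Formulation}\label{sec:problem}

A \textit{system} has a sample space $\Omega$, whose points $\omega$ represent entire disturbance sequences, and an initial observation $Y_0$. At each $t\in\mathbb N=\{0,1,\dots\}$, the agent selects $U_t\in\mathcal U$. The system then produces a cost $C_t=d_t(\omega,U_{0:t})\in\cC:=[0,\cm]$ and an observation $Y_{t+1}=h_{t+1}(\omega,U_{0:t})$. The memory is $M_t=(Y_{0:t},U_{0:t-1})$. Let $\Omega(m_t)$ be the set of sample points that generate the observations in $m_t$ under the actions in $m_t$. We consider only memories with $\Omega(m_t)\neq\emptyset$.

Fix $\gamma\in(0,1)$ and let $\am:=\cm/(1-\gamma)$. The accrued cost evolves as $A_{t+1}=A_t+\gamma^tC_t$ and has a limit $A_\infty$. We define
\[
\alpha(m_t):=\sup[[A_t|m_t]].
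\]
The real-valued uncertain variable $A_0$ represents cost accrued before the agent takes control, normalized so that $\alpha(y_0)=0$. The case $A_0=0$ is the input-output model of \cite{DFVM}. Costs are \textit{observable} if $A_0=0$ and $C_t$ is a component of $Y_{t+1}$ for all $t$.

For a memory-based strategy $g$, let $V_t^g(m_t)$ be the supremum of $A_\infty$ over $\Omega(m_t)$ when $g$ is used from time $t$ onward, and let $V_t:=\inf_gV_t^g$. Since the costs lie in $\cC$,
\begin{equation}\label{eq:tail}
\alpha(m_t)\le V_t(m_t)\le V_t^g(m_t)\le\alpha(m_t)+\gamma^t\am .
\end{equation}
For a fixed action, the sets $\Omega(m_{t+1})$ partition $\Omega(m_t)$, and a continuation strategy can be selected separately on each. Hence,
\begin{equation}\label{eq:bellman}
V_t(m_t)=\inf_{u\in\mathcal U}Q_t(m_t,u),\qquad Q_t(m_t,u):=\sup_{m_{t+1}\in[[M_{t+1}|m_t,u]]}V_{t+1}(m_{t+1}).
\end{equation}
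The functions $V_t^g$ obey the same recursion with $u=g_t(m_t)$ in place of the infimum.

Each system comes with an \textit{encoder} $\hat S_t=\hat\sigma_t(M_t)$ taking values in a metric space $(\cS,\eta)$. An \textit{encoded strategy} $\pi$ selects $U_t=\pi_t(\hat S_{0:t})$. The agent does not know the system. It knows only that the system and its encoder belong to a class, which we describe in Section \ref{sec:dp}.

\begin{problem}\label{prob}
Fix $s_0\in\cS$. Compute the \textit{worst-case loss}
\[
\cL(\pi):=\sup\big(V_0^\pi(y_0)-V_0(y_0)\big),
\]
where the supremum is over all systems in the class and all $y_0$ with $\hat\sigma_0(y_0)=s_0$, and minimize it over encoded strategies $\pi$.
\end{problem}

The benchmark $V_0$ knows the system and uses the full memory. Thus, \eqref{eq:old} is an upper bound on $\cL$ for one strategy and one kind of class.

\section{Approximate Information States and Dynamic Programs}\label{sec:dp}

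In this section, we describe the agent's knowledge through the \textit{accrued distribution} of \cite{DVM2,DFVM},
\[
r_t(c,s'|m_t,u):=\sup\big\{A_t(\omega):\omega\in\Omega(m_t),\ (C_t,\hat S_{t+1})=(c,s')\text{ under }u\big\}-\alpha(m_t).
\]
It is a cost distribution on $\cC\times\cS$. We compare two such distributions through their truncated hypographs
\[
\hyp r:=\big\{(c,s',p)\in\cC\times\cS\times\mathbb R:\ p\le\max\{r(c,s'),-\am\}\big\}.
\]
Let $\cD_1(r,\tilde r)$ and $\cD_\infty(r,\tilde r)$ denote $\mathcal H(\hyp r,\hyp\tilde r)$ under the respective metrics
\[
|c-\tilde c|+|p-\tilde p|+\eta(s',\tilde s')\qquad\text{and}\qquad\max\big\{|c-\tilde c|+|p-\tilde p|,\ \eta(s',\tilde s')\big\}.
\]
Then $\cD_\infty\le\cD_1\le\am$. A \textit{model} $\hat\rho$ assigns a cost distribution $\hat\rho(\cdot|s,u)$ on $\cC\times\cS$ to each pair $(s,u)$.

\begin{definition}\label{def:ais}
Fix a scale $\theta\in\{\gamma,1\}$, a distance $\cD\in\{\cD_1,\cD_\infty\}$, and $\epsilon\ge0$. The variable $\hat S_t$ is an \textit{AIS} with model $\hat\rho$ if, for all $t$, $m_t$, and $u$,
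\begin{equation}\label{eq:ais}
\cD\big(\theta^{-t}r_t(\cdot|m_t,u),\ \hat\rho(\cdot|\hat\sigma_t(m_t),u)\big)\le\epsilon .
\end{equation}
The model is \textit{covering} if it also over-approximates the system, i.e., $\theta^{-t}r_t(\cdot|m_t,u)\le\hat\rho(\cdot|\hat\sigma_t(m_t),u)$.
\end{definition}

The scale $\theta=1$ measures accrued costs in the units of time $0$, as the exact information states of \cite{DFVM} do. The scale $\theta=\gamma$ measures them in the units of the current time. Our exact results use only one feature of Definition \ref{def:ais}, which we isolate next.

\begin{definition}\label{def:spec}
A \textit{specification} is a family of non-empty sets $\cR_t(s,u)$ of cost distributions on $\cC\times\cS$ with the following property. If $r,r'\in\cR_t(s,u)$, then the function that equals $\max\{r,r'\}$ at any one point and $r$ elsewhere is in $\cR_t(s,u)$. A system is \textit{consistent} with the specification if $r_t(\cdot|m_t,u)\in\cR_t(\hat\sigma_t(m_t),u)$ for all $t$, $m_t$, and $u$.
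\end{definition}

The distributions allowed by \eqref{eq:ais} form a specification. Indeed, they include $\theta^t\hat\rho(\cdot|s,u)$, and $r\le r''\le\max\{r,r'\}$ implies $\hyp r\subseteq\hyp r''\subseteq\hyp r\cup\hyp r'$, which preserves a bound on the Hausdorff distance to a fixed set. We still have a specification if we require covering or, for an indicator model, if we allow only indicators. We call all of these \textit{AIS specifications}. From now on, the class in Problem \ref{prob} consists of the systems consistent with a given specification.

For a bounded function $\Lambda$ on $\cS$, let
\[
\langle r,\Lambda\rangle_t:=\sup_{c,s'}\big(\gamma^tc+\Lambda(s')+r(c,s')\big).
\]
The \textit{pessimistic} and \textit{optimistic} DPs are, respectively,
\begin{align}
\oL_t(s)&=\inf_u\oQ_t(s,u), & \oQ_t(s,u)&=\sup_{r\in\cR_t(s,u)}\langle r,\oL_{t+1}\rangle_t,\label{eq:upper}\\
\uL_t(s)&=\inf_u\uQ_t(s,u), & \uQ_t(s,u)&=\inf_{r\in\cR_t(s,u)}\langle r,\uL_{t+1}\rangle_t.\label{eq:lower}
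\end{align}
Each DP maps the set of sequences with $0\le\Lambda_t\le\gamma^t\am$ into itself and is a $\gamma$-contraction in the norm $\sup_t\gamma^{-t}\|\Lambda_t\|_\infty$. Thus, each has a unique solution in this set. For an AIS specification with $\theta=\gamma$, we have $\cR_t=\gamma^t\cR_0$. The solutions then have the form $\gamma^t\Lambda_0$, and both DPs are time-invariant even if costs are hidden.

\begin{assumption}\label{as:min}
The infima over $u$ in \eqref{eq:upper} and \eqref{eq:lower} are attained, by control laws $\opi_t(s)$ and $\upi_t(s)$, respectively.
\end{assumption}

Assumption \ref{as:min} holds when $\mathcal U$ is finite. We use it only to define the strategies $\opi$ and $\upi$, so a statement that involves just $\opi$ needs just its first half.

\begin{lemma}\label{lem:sandwich}
In any consistent system, for all $t$, $m_t$, $u$, and $s=\hat\sigma_t(m_t)$,
\[
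Q_t(m_t,u)\ge\alpha(m_t)+\uQ_t(s,u),\qquad V_t(m_t)\ge\alpha(m_t)+\uL_t(s).
\]
Under Assumption \ref{as:min}, also $V_t^{\opi}(m_t)\le\alpha(m_t)+\oL_t(s)$.
\end{lemma}

\begin{proof}
For any bounded $\Lambda$,
\begin{equation}\label{eq:step}
\sup_{m_{t+1}\in[[M_{t+1}|m_t,u]]}\big(\alpha(m_{t+1})+\Lambda(\hat\sigma_{t+1}(m_{t+1}))\big)=\alpha(m_t)+\langle r_t(\cdot|m_t,u),\Lambda\rangle_t,
\end{equation}
because both sides equal the supremum of $A_t+\gamma^tC_t+\Lambda(\hat S_{t+1})$ over $\Omega(m_t)$. Let $E_t:=\sup_{m_t}\big(\alpha(m_t)+\uL_t(\hat\sigma_t(m_t))-V_t(m_t)\big)$. From \eqref{eq:bellman}, \eqref{eq:step}, and consistency,
\[
Q_t(m_t,u)\ge\alpha(m_t)+\uQ_t(s,u)-E_{t+1}.
\]
Minimizing over $u$ gives $E_t\le E_{t+1}$. By \eqref{eq:tail}, $E_T\le\gamma^T\am$ for all $T$. Hence $E_t\le0$ for all $t$, which proves the first two claims. Similarly, $E'_t:=\sup_{m_t}\big(V_t^{\opi}(m_t)-\alpha(m_t)-\oL_t(\hat\sigma_t(m_t))\big)$ satisfies $E'_t\le E'_{t+1}$ by \eqref{eq:step} with $u=\opi_t(s)$, and $E'_T\le\gamma^T\am$. Hence $E'_t\le0$.
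\end{proof}

\subsection{Examples of Approximate Information States}\label{sec:ais_examples}

\textit{1) Systems with observable costs:} Here $A_t$ is determined by $M_t$, so $r_t(\cdot|m_t,u)$ is the indicator of $[[C_t,\hat S_{t+1}|m_t,u]]$. The model in \cite[Definition 5]{DFVM} is the conditional range $F(s,u)=[[C_t,\hat S_{t+1}|s,u]]$, which contains this set whenever $\hat\sigma_t(m_t)=s$. For two indicators, $\cD_1$ is the smaller of $\am$ and the Hausdorff distance between their supports, under the sum metric used in \cite{DFVM}. Thus, for $\epsilon<\am$, the AIS of \cite{DFVM} corresponds exactly to the covering specification of indicators with $\theta=\gamma$ and $\cD=\cD_1$. For larger $\epsilon$, it is still consistent with that specification. The fixed point $\hat\Lambda^\infty$ of \cite{DFVM} is $\oL_0$, and the greedy strategy is $\opi$.

\textit{2) Exact information states:} An information state with cost distribution $\rho$ \cite[Definition 3]{DFVM} corresponds to $\cR_t(s,u)=\{\rho(\cdot|s,u)\}$. The two DPs coincide, and Lemma \ref{lem:sandwich} shows that $\opi$ is optimal.

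\textit{3) State-space systems with hidden costs:} Let $A_0=0$, and let $(X_{t+1},Y_{t+1},C_t)$ be a time-invariant function of $(X_t,U_t,W_t)$, where $(X_0,Y_0),W_0,W_1,\dots$ are independent. Consider $S_t=(q_t,\gamma^t)$ with $q_t(x):=\sup[[A_t|m_t,X_t=x]]-\alpha(m_t)$. On pairs of a cost distribution $q$ and a number $z\in[0,1]$, define
\[
\eta\big((q,z),(\tilde q,\tilde z)\big):=\min\big\{\am,\ \osc(q-\tilde q)+\am|z-\tilde z|\big\},
\]
where $\osc$ is the supremum minus the infimum on the common support, and is infinite if the supports differ. Given $u$ and $y$, the update maximizes $q(x)+zc$ over the pairs $(x,w)$ leading to $(x',y)$, normalizes the result, and replaces $z$ by $\gamma z$. It raises $\osc$ by at most $\cm|z-\tilde z|$, so it does not increase $\eta$. Let $\hat\rho(c,s'|(q,z),u)$ be the supremum of $q(x)$ over the pairs $(x,w)$ that yield the cost $c$ and the update $s'$. Matching equal pairs $(x,w)$ and using $|q(x)-\tilde q(x)|\le\osc(q-\tilde q)$ shows that $\hat\rho$ is $1$-Lipschitz from $\eta$ to $\cD_\infty$. By the triangle inequality, any encoder with $\eta(\hat S_t,S_t)\le\delta$ for all $t$ is an AIS with $\theta=1$, $\cD=\cD_\infty$, and $\epsilon=2\delta$.

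\section{The Worst-Case Performance Loss}\label{sec:loss}

In this section, we solve Problem \ref{prob}. The largest increase of $\alpha$ that the specification allows on a transition is
\[
\kappa_t(s,u,s'):=\sup_{r\in\cR_t(s,u)}\ \sup_{c\in\cC}\big(\gamma^tc+r(c,s')\big)\le\gamma^t\cm .
\]
Exchanging suprema in \eqref{eq:upper} gives
\begin{equation}\label{eq:kappa}
\oQ_t(s,u)=\sup_{s'}\big(\kappa_t(s,u,s')+\oL_{t+1}(s')\big).
\end{equation}
A \textit{path} is a sequence $\tau=(s_0,u_0,s_1,u_1,\dots)$ with $\kappa_t(s_t,u_t,s_{t+1})>-\infty$ for all $t$. Let $\cP(\pi)$ be the set of paths with $u_t=\pi_t(s_{0:t})$ for all $t$. Along a path, we define
\begin{align*}
k_t&:=\textstyle\sum_{j<t}\kappa_j(s_j,u_j,s_{j+1}), & \ov_t&:=k_t+\oL_t(s_t),\\
n_t&:=k_t+\textstyle\inf_{u\ne u_t}\uQ_t(s_t,u), & \uv_t&:=k_t+\uL_t(s_t),
\end{align*}
and the \textit{benchmark value}
\begin{equation}\label{eq:b}
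b_T:=\max_{0\le j\le T}\ \min\{n_0,\dots,n_{j-1},\uv_j\}.
\end{equation}
To interpret \eqref{eq:b}, suppose that the path is feasible in the true system at its largest costs. For any $j$, a competing strategy either leaves the path at some time $i<j$ and then pays at least $n_i$ in the worst case, or follows it until $j$ and pays at least $\uv_j$.

Both $b_T$ and $\ov_T$ depend only on $(s_{0:T},u_{0:T-1})$, so the agent knows them before selecting $u_T$. The sequence $b_T$ is non-decreasing in $[0,\am]$, and $k_T$ converges in $[-\infty,\am]$ because its positive increments are summable. We write $b_\infty$ and $k_\infty$ for the limits, and note that $\ov_T\to k_\infty$.

The next lemma shows that a single system can make a path as expensive as possible while holding the optimal value down to \eqref{eq:b}. Its proof is in Appendix A.

\begin{lemma}\label{lem:realize}
For every path, every $T\in\mathbb N$, and every $\xi>0$, there is a consistent system with a memory $m_T^*$, starting at some $y_0$, whose encoded states and actions are $(s_{0:T},u_{0:T-1})$ and for which
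\[
\alpha(m_T^*)\ge k_T-\xi,\qquad V_0(y_0)\le b_T+\xi .
\]
If the specification consists of indicators, the system has observable costs.
\end{lemma}

\begin{theorem}\label{thm:exact}
Consider any specification and the class of all systems consistent with it.

\textbf{a)} For every encoded strategy $\pi$,
\begin{equation}\label{eq:exact}
\cL(\pi)=\sup_{\tau\in\cP(\pi)}(k_\infty-b_\infty).
\end{equation}

\textbf{b)} Under Assumption \ref{as:min},
\begin{equation}\label{eq:minimax}
\min_\pi\cL(\pi)=\cL^*:=\sup_{\tau\in\cP(\upi)}\ \inf_{T\in\mathbb N}\,(\ov_T-b_T).
\end{equation}
The minimum is attained by the strategy $\pi^*$ that follows $\upi$ until the first time $T$, if any, with $\ov_T-b_T\le\cL^*$, and follows $\opi$ from time $T$ onward.

\textbf{c)} Under Assumption \ref{as:min},
\[
\cL^*\le\cL(\opi)\le G:=\oL_0(s_0)-\uL_0(s_0),
\]
with equality throughout if $\uQ_0(s_0,\cdot)$ has more than one minimizer.

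If the specification consists of indicators, all three statements also hold for the class of consistent systems with observable costs.
\end{theorem}

\begin{proof}
\textit{a)} Fix a consistent system, an initial observation $y_0$ encoded as $s_0$, and $\omega\in\Omega(y_0)$. Let $m_t$, $s_t$, and $u_t$ be generated by $\pi$ and $\omega$. At every point of $\Omega(m_{t+1})$ we have $A_{t+1}\le\alpha(m_t)+r_t(C_t,s_{t+1}|m_t,u_t)+\gamma^tC_t$. Hence,
\[
\alpha(m_{t+1})-\alpha(m_t)\le\kappa_t(s_t,u_t,s_{t+1}).
\]
Thus, the encoded trajectory is in $\cP(\pi)$, and $\delta_t:=k_t-\alpha(m_t)$ is non-decreasing. Separating $u\neq u_t$ from $u=u_t$ in \eqref{eq:bellman} and using Lemma \ref{lem:sandwich}, we obtain
\[
V_t(m_t)\ge\min\{n_t-\delta_t,\ V_{t+1}(m_{t+1})\},\qquad V_j(m_j)\ge\uv_j-\delta_j .
\]
For $j\le T$, we apply the first inequality at $t=0,\dots,j-1$ and the second at $j$. This gives $V_0(y_0)\ge\min\{n_0,\dots,n_{j-1},\uv_j\}-\delta_T$, and therefore $V_0(y_0)\ge b_T-\delta_T$. On the other hand, $A_\infty(\omega)\le\alpha(m_T)+\gamma^T\am=k_T-\delta_T+\gamma^T\am$. The unknown term $\delta_T$ cancels in the difference:
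\[
A_\infty(\omega)-V_0(y_0)\le k_T-b_T+\gamma^T\am .
\]
Letting $T\to\infty$ and taking the supremum over $\omega$, $y_0$, and the system proves ``$\le$'' in \eqref{eq:exact}.

Conversely, let $\tau\in\cP(\pi)$ and consider the system of Lemma \ref{lem:realize}. The strategy $\pi$ generates $m_T^*$ at every point of $\Omega(m_T^*)$, so $V_0^\pi(y_0)\ge\alpha(m_T^*)\ge k_T-\xi$. Since $\xi$ is arbitrary,
\begin{equation}\label{eq:finiteT}
\cL(\pi)\ge k_T-b_T\qquad\text{for all }\tau\in\cP(\pi)\text{ and }T\in\mathbb N .
\end{equation}
Letting $T\to\infty$ proves \eqref{eq:exact}. For indicators, this argument uses only systems with observable costs, so \eqref{eq:exact} and its consequences below hold for that class too.

\textit{b)} We first show that $\cL(\pi^*)\le\cL^*$. Let $\tau\in\cP(\pi^*)$. If the switch occurs at time $T$, then \eqref{eq:kappa} gives $\ov_{t+1}\le\ov_t$ for $t\ge T$. Hence $k_\infty-b_\infty\le\ov_T-b_T\le\cL^*$. If no switch occurs, then $\tau\in\cP(\upi)$. Every term of the sequence $\ov_T-b_T$ then exceeds $\cL^*$, while its infimum is at most $\cL^*$. Its limit $k_\infty-b_\infty$ therefore equals $\cL^*$. The claim follows from \eqref{eq:exact}.

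Next, let $\pi$ be any encoded strategy and let $\tau\in\cP(\upi)$. We must show that $\cL(\pi)\ge\inf_T(\ov_T-b_T)$ along $\tau$. If $\tau\in\cP(\pi)$, this follows from \eqref{eq:exact}, because the limit of a sequence is at least its infimum. Otherwise, let $T$ be the first time with $\pi_T(s_{0:T})\ne\upi_T(s_T)$, and let $\xi>0$. By \eqref{eq:kappa} and $\oQ_t\ge\oL_t$, we can extend $(s_{0:T},u_{0:T-1})$ to a path $\tau'\in\cP(\pi)$ on which
\begin{equation}\label{eq:extend}
\ov_{t+1}\ge\ov_t-2^{-t-1}\xi\qquad\text{for all }t\ge T .
\end{equation}
On $\tau'$, the action $\upi_T(s_T)$ is one of the alternatives at time $T$, so $n_T=\uv_T$. Every term with $j>T$ in \eqref{eq:b} is then at most the term with $j=T$, and $b_\infty=b_T$. By \eqref{eq:exact} and \eqref{eq:extend}, $\cL(\pi)\ge\ov_T-b_T-\xi$. The values $\ov_T$ and $b_T$ are the same on $\tau$ and $\tau'$, which completes the argument.

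\textit{c)} The inequalities follow from part b) and Lemma \ref{lem:sandwich}. If $\uQ_0(s_0,\cdot)$ has two minimizers, then $n_0=\uv_0$ and thus $b_T=\uv_0$ for all $T$ on every path. A path in $\cP(\upi)$ that satisfies \eqref{eq:extend} from time $0$ gives $\cL^*\ge G-\xi$ for every $\xi>0$.
\end{proof}

\begin{remark}\label{rem:source}
In the setting of \cite{DFVM}, the model $F$ must equal the conditional range. To arrange this in Lemma \ref{lem:realize}, add for each $s$ an initial observation encoded as $s$, after which every outcome in $F$ is feasible at every step. The values at $y_0$ do not change. Moreover, a strategy that also reads the observed costs cannot beat $\cL^*$. In Appendix A, the cost at each step of $m_T^*$ can be fixed as a function of $(t,s_t,u_t,s_{t+1})$ and $\xi$. On these memories such a strategy acts as an encoded strategy $\pi$, so its worst-case loss is at least $\cL(\pi)-2\xi\ge\cL^*-2\xi$.
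\end{remark}

\begin{remark}
Let $\cL_N$ be the right-hand side of \eqref{eq:minimax} with the infimum restricted to $T\le N$. Then $\cL^*\le\cL_N\le\cL^*+\gamma^N\am$. For the second inequality, repeat the lower bound in part b), and use \eqref{eq:finiteT} at time $N$ if $\pi$ has not deviated before then. With the threshold $\cL_N$, the switch occurs by time $N$ and the loss is at most $\cL_N$. Thus, finite paths suffice for any prescribed precision.
\end{remark}

\subsection{Explicit Bounds}

In this subsection, we bound the gap $G$ in terms of $\epsilon$. By Lemma \ref{lem:sandwich}, $G$ bounds both the loss of $\opi$ and the value error $\oL_0(s_0)-V_0(y_0)\ge0$. Let $\hat\Lambda_t$ solve the DP of the model itself, i.e., \eqref{eq:upper} with $\cR_t(s,u)=\{\theta^t\hat\rho(\cdot|s,u)\}$. For a covering specification, $\theta^t\hat\rho$ is the largest allowed distribution, so $\oL_t=\hat\Lambda_t$.

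A \textit{modulus} is a continuous, non-decreasing, subadditive function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$. The model \textit{has modulus} $\mu$ if
\[
\cD_\infty\big(\hat\rho(\cdot|s,u),\hat\rho(\cdot|\tilde s,u)\big)\le\mu(\eta(s,\tilde s))\qquad\text{for all }s,\tilde s,u .
\]
Since $\cD_\infty$ is bounded, every model that is uniformly continuous in $s$, uniformly over $u$, has a concave modulus. We define
\begin{equation}\label{eq:Phi}
\Phi(\epsilon):=\sum_{t=0}^\infty\min\{\theta^te_{t+1},\ \gamma^t\cm\},\qquad e_0:=0,\quad e_{t+1}:=\epsilon+\mu(e_t).
\end{equation}
The sequence $e_t$ is non-decreasing. By dominated convergence, $\Phi$ is continuous, and $\Phi(0)=0$.

\begin{theorem}\label{thm:bounds}
Consider an AIS specification. Let $\nu=1$ if it is covering and $\nu=2$ otherwise.

\textbf{a)} If $\cD=\cD_1$ and each $\hat\Lambda_t$ is $\theta^tL$-Lipschitz, then, with $\hat L=\max\{1,\theta L\}$,
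\[
G\le\nu\sum_{t=0}^\infty\min\{\theta^t\hat L\epsilon,\ \gamma^t\cm\}.
\]

\textbf{b)} If the model has modulus $\mu$, then $G\le\Phi(\nu\epsilon)$ for either choice of $\cD$.
\end{theorem}

\begin{proof}
We use two identities. First, if $0\le\Lambda\le\gamma^{t+1}\am$, then every cost distribution $r$ satisfies
\begin{equation}\label{eq:hyp}
\langle r,\Lambda\rangle_t=\sup_{(c,s',p)\in\hyp(\theta^{-t}r)}\big(\gamma^tc+\Lambda(s')+\theta^tp\big).
\end{equation}
Indeed, the points added by truncation contribute at most $(\gamma^t-\theta^t)\am\le0$, whereas $\langle r,\Lambda\rangle_t\ge0$. Second, if $\beta_t\ge0$ and $\beta_t/\gamma^t$ is non-decreasing, then
\begin{equation}\label{eq:cut}
\inf_T\Big(\sum_{t<T}\beta_t+\gamma^T\am\Big)=\sum_{t=0}^\infty\min\{\beta_t,\gamma^t\cm\},
\end{equation}
because $\gamma^T\am=\sum_{t\ge T}\gamma^t\cm$ and the two sequences cross at most once.

\textit{a)} With $\Lambda=\hat\Lambda_{t+1}$, the function maximized in \eqref{eq:hyp} is $\theta^t\hat L$-Lipschitz in the sum metric. By \eqref{eq:haus}, every $r\in\cR_t(s,u)$ satisfies
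\[
\big|\langle r,\hat\Lambda_{t+1}\rangle_t-\langle\theta^t\hat\rho(\cdot|s,u),\hat\Lambda_{t+1}\rangle_t\big|\le\theta^t\hat L\epsilon .
\]
Hence, $\|\uL_t-\hat\Lambda_t\|_\infty\le\theta^t\hat L\epsilon+\|\uL_{t+1}-\hat\Lambda_{t+1}\|_\infty$. At any time $T$, this norm is at most $\gamma^T\am$. By \eqref{eq:cut}, $\|\uL_0-\hat\Lambda_0\|_\infty$ is at most the sum in the statement. The same argument applies to $\|\oL_0-\hat\Lambda_0\|_\infty$, which vanishes in the covering case.

\textit{b)} Fix $\epsilon'>\nu\epsilon$, define $e_t$ by \eqref{eq:Phi} with $\epsilon'$ in place of $\epsilon$, and let
\[
G_t:=\sup\big\{\oL_t(s)-\uL_t(\tilde s):\ \eta(s,\tilde s)\le e_t\big\}\le\gamma^t\am .
\]
Take such a pair $(s,\tilde s)$, an action $u$, and distributions $r\in\cR_t(s,u)$ and $\tilde r\in\cR_t(\tilde s,u)$. In the covering case, take only $r=\theta^t\hat\rho(\cdot|s,u)$, which attains the supremum in \eqref{eq:upper}. The triangle inequality gives
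\[
\cD_\infty(\theta^{-t}r,\theta^{-t}\tilde r)\le\nu\epsilon+\mu(e_t)<e_{t+1}.
\]
Thus, each $(c,s',p)\in\hyp(\theta^{-t}r)$ has a partner $(\tilde c,\tilde s',\tilde p)\in\hyp(\theta^{-t}\tilde r)$ with $|c-\tilde c|+|p-\tilde p|\le e_{t+1}$ and $\eta(s',\tilde s')\le e_{t+1}$. By \eqref{eq:hyp} and $\gamma\le\theta$,
\[
\langle r,\oL_{t+1}\rangle_t\le\langle\tilde r,\uL_{t+1}\rangle_t+\theta^te_{t+1}+G_{t+1}.
\]
We take the supremum over $r$ and then the infima over $\tilde r$ and $u$ to obtain $G_t\le\theta^te_{t+1}+G_{t+1}$. By \eqref{eq:cut}, $G\le G_0\le\Phi(\epsilon')$. Finally, let $\epsilon'\downarrow\nu\epsilon$.
\end{proof}

Under the hypotheses of \cite[Theorem 3]{DFVM}, the fixed point $\hat\Lambda^\infty$ is a limit of $L$-Lipschitz functions, and $\hat\Lambda_t=\gamma^t\hat\Lambda^\infty$. Lemma \ref{lem:sandwich} and Theorem \ref{thm:bounds}a, with $\nu=1$ and $\theta=\gamma$, give
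\begin{equation}\label{eq:half}
V_0(y_0)\le V_0^{\opi}(y_0)\le\hat\Lambda^\infty(s_0)\le V_0(y_0)+\frac{\hat L\epsilon}{1-\gamma}.
\end{equation}
This contains both parts of that theorem and halves \eqref{eq:old}. The next theorem, proved in Appendix B, shows that no encoded strategy admits a better bound in \eqref{eq:half} or, for covering models, in Theorem \ref{thm:bounds}b. It uses only systems with $A_0=0$.

\begin{theorem}\label{thm:sharp}
Let $\mathcal U=\{1,2\}$ and $\epsilon>0$. In each case below, there is a covering AIS specification for which the minimum of $\cL(\pi)$ over encoded strategies has the stated value.

\textbf{a)} For any $L\ge0$ with $\max\{1,L\}\epsilon\le\cm$: the value $\hat L\epsilon/(1-\gamma)$, with $\theta=\gamma$, $\cD=\cD_1$, $L$-Lipschitz value iterates, and systems with observable costs.

\textbf{b)} For any modulus $\mu$: the value $\Phi(\epsilon)$, with $\theta=\gamma$, $\cD=\cD_\infty$, a model with modulus $\mu$, and systems with observable costs.

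\textbf{c)} For any modulus $\mu$ and $\epsilon\le(1-\gamma)\cm$: the value $\Phi(\epsilon)$, with $\theta=1$, $\cD=\cD_\infty$, a model with modulus $\mu$, and systems with $A_0=0$ whose costs may be hidden.
\end{theorem}

For a Lipschitz model, $\mu(x)=\lambda x$ and $e_{t+1}=\epsilon(1+\lambda+\dots+\lambda^t)$. Splitting the sum \eqref{eq:Phi} where its two arguments cross gives the following orders of $\Phi(\epsilon)$ as $\epsilon\to0$, for fixed $\gamma$, $\lambda$, and $\cm$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|ll}
\multicolumn{2}{c|}{$\theta=\gamma$ (includes observable costs)} & \multicolumn{2}{c}{$\theta=1$}\\ \hline
$\lambda<1/\gamma$ & $\epsilon$ & $\lambda<1$ & $\epsilon\log(1/\epsilon)$\\
$\lambda=1/\gamma$ & $\epsilon\log(1/\epsilon)$ & $\lambda=1$ & $\epsilon\log^2(1/\epsilon)$\\
$\lambda>1/\gamma$ & $\epsilon^{\log(1/\gamma)/\log\lambda}$ & $\lambda>1$ & $\epsilon^{\log(1/\gamma)/\log(\lambda/\gamma)}$
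\end{tabular}
\end{center}
The last exponent on the left matches the known H\"older exponent of value functions of expanding systems \cite{HP}.

\begin{remark}
Neither hypothesis behind \eqref{eq:old} can be dropped in general while keeping a bound linear in $\epsilon$. Theorem \ref{thm:sharp}b with $\lambda\ge1/\gamma$ shows this for the Lipschitz hypothesis. Theorem \ref{thm:sharp}c with $\mu=0$ shows it for hidden costs at scale $\theta=1$: each $\hat\Lambda_t$ is then constant, yet the optimal loss has order $\epsilon\log(1/\epsilon)$.
\end{remark}

\section{Numerical Example}\label{sec:example}

We compare the strategies in the setting of \cite{DFVM}, i.e., Case 1 of Subsection \ref{sec:ais_examples}. There are four encoded states $s^0,\dots,s^3$ at mutual distance $1$, and the agent starts at $s^0$. Let $\cm=1$ and $0<2\delta\le\epsilon<1$. The model $F(s,u)$ lists the following pairs of cost and next state.
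\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|cc}
 & $u=1$ & $u=2$\\ \hline
$s^0$ & $(\epsilon,s^3)$ & $(0,s^1),\ (0,s^2)$\\
$s^1$ & $(\epsilon-\delta,s^3)$ & $(0,s^3),\ (\epsilon,s^3)$\\
$s^2$ & $(\delta,s^3)$ & $(0,s^3),\ (\epsilon,s^3)$\\
$s^3$ & $(0,s^3)$ & $(0,s^3)$
\end{tabular}
\end{center}
At $s^1$ and $s^2$, the true system may omit either outcome of action $2$, so $\uL_t=0$. Both DPs select action $2$ at $s^0$. At $s^1$ and $s^2$, the law $\upi$ selects action $2$ and the law $\opi$ selects action $1$.

The strategy $\upi$ has two paths. On the path through $s^1$, the difference $\ov_T-b_T$ equals $\gamma(\epsilon-\delta)$ for $T\le1$ and $\gamma\delta$ for $T\ge2$. On the path through $s^2$, it equals $\gamma\delta$ for $T=1$ and $\gamma(\epsilon-\delta)$ otherwise. Hence $\cL^*=\gamma\delta$. For $2\delta<\epsilon$, the strategy $\pi^*$ selects action $2$ at $s^1$ and action $1$ at $s^2$. In contrast, \eqref{eq:exact} gives $\cL(\opi)=\cL(\upi)=\gamma(\epsilon-\delta)$, attained through $s^1$ and $s^2$, respectively.

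For $\gamma=0.9$, $\epsilon=0.1$, and $\delta=0.001$, we have $\hat L=1$. The bound \eqref{eq:old} is $2$, the exact loss of the greedy strategy is $0.0891$, and the exact loss of $\pi^*$ is $0.0009$. The ratio $\cL(\opi)/\cL^*=(\epsilon-\delta)/\delta$ is unbounded as $\delta\to0$.

\section{Conclusions}\label{sec:conclusion}

We computed the worst-case loss of deterministic strategies based on an approximate information state, without assuming observable costs or regular value functions. When the optimistic and pessimistic DPs attain their minima, one switch between their control laws minimizes this loss. We also derived explicit bounds and showed that the halved Lipschitz bound and the modulus bound are optimal for covering models and small $\epsilon$. For hidden costs and systems restricted to $A_0=0$, the formula \eqref{eq:exact} is in general only an upper bound. An exact model-by-model formula for that class, and the complexity of computing $\cL^*$ exactly for finite models, remain open.

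\section*{Appendix A - Proof that the Benchmark Value is Realized}

We prove Lemma \ref{lem:realize} by building a system that is nearly as favorable as the specification allows, except for one marked trajectory.

\textit{1) Outcomes:} For each $(t,s,u)$, select $r_{t,s,u}\in\cR_t(s,u)$ with
\begin{equation}\label{eq:select}
\langle r_{t,s,u},\uL_{t+1}\rangle_t\le\uQ_t(s,u)+2^{-t-1}\xi .
\end{equation}
For each $t<T$, select $r'_t\in\cR_t(s_t,u_t)$ and $c_t^*\in\cC$ such that $p_t^*:=r'_t(c_t^*,s_{t+1})$ satisfies
\begin{equation}\label{eq:marked}
0\le\kappa_t(s_t,u_t,s_{t+1})-\gamma^tc_t^*-p_t^*\le2^{-t-1}\xi .
\end{equation}
The initial observation is $y_0=s_0$. Each later observation is a tuple $(c,s',p,i)$, where $c$ is the cost just incurred, $s'$ is the new encoded state, $p\le0$ is a penalty, and $i\in\{0,1\}$ is a mark. Let $m_0^*=y_0$. For $t<T$, let $m_{t+1}^*$ extend $m_t^*$ by the action $u_t$ and the marked observation $(c_t^*,s_{t+1},p_t^*,1)$.

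For a memory $m_t$ encoded as $s$, the \textit{menu} $O(m_t,u)$ consists of the tuples $(c,s',r_{t,s,u}(c,s'),0)$ with a finite third entry. If $t<T$ and $(m_t,u)=(m_t^*,u_t)$, we add the marked observation to the menu. Let $P(m_t)$ be the sum of the penalties in $m_t$.

\textit{2) Sample space:} A sample point is a pair $(a,\zeta)$. Here $a<0$, and $\zeta$ assigns to each $(m_t,u)$ with $a<P(m_t)$ an element of $O(m_t,u)$ whose penalty $p$ satisfies $a<P(m_t)+p$. Such an element exists because $\sup r_{t,s,u}=0$. We set $A_0=a$ and $Y_{t+1}=\zeta(M_t,U_t)$.

Penalties are non-positive, so a memory assembled from the menus can occur with $A_0=a$ if and only if $a<P(m_t)$. If its costs are $c_{0:t-1}$, then
\begin{equation}\label{eq:alphaP}
\alpha(m_t)=P(m_t)+\sum_{j<t}\gamma^jc_j .
\end{equation}
For the same reason, $r_t(c,s'|m_t,u)$ is the largest penalty listed with $(c,s')$ in $O(m_t,u)$. This distribution is $r_{t,s,u}$, possibly raised at one point to the value of $r'_t$. By Definition \ref{def:spec}, the system is consistent. If the specification consists of indicators, all penalties are zero. We then set $A_0=0$ instead, which preserves these formulas and makes the costs observable. By \eqref{eq:marked} and \eqref{eq:alphaP},
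\[
k_t-\xi\le\alpha(m_t^*)\le k_t\qquad\text{for all }t\le T .
\]

\textit{3) Optimal value:} Call a memory \textit{free} if it is not one of $m_0^*,\dots,m_{T-1}^*$. Any memory ending in an unmarked observation is free, and the menus of a free memory contain only unmarked observations. Let $E_t$ be the supremum of $V_t(m_t)-\alpha(m_t)-\uL_t(\hat\sigma_t(m_t))$ over free memories. By \eqref{eq:select} and \eqref{eq:alphaP}, for any $m_t$ encoded as $s$ and any $u$, every unmarked successor $m_{t+1}$ satisfies
\begin{equation}\label{eq:free}
V_{t+1}(m_{t+1})\le\alpha(m_t)+\uQ_t(s,u)+2^{-t-1}\xi+E_{t+1}.
\end{equation}
Applied to free memories, this gives $E_t\le2^{-t-1}\xi+E_{t+1}$. Since $E_N\le\gamma^N\am$ for all $N$, we obtain $E_t\le2^{-t}\xi$.

Let $x_t:=V_t(m_t^*)-\xi$. The memory $m_T^*$ is free, so $x_T\le\uv_T$. For $t<T$, the only marked successor of $m_t^*$ is $m_{t+1}^*$, and it requires the action $u_t$. Thus, \eqref{eq:bellman} and \eqref{eq:free} give
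\[
x_t\le\min\big\{n_t,\ \max\{k_t+\uQ_t(s_t,u_t),\ x_{t+1}\}\big\}=\max\big\{\uv_t,\ \min\{n_t,x_{t+1}\}\big\},
\]
where the equality distributes the minimum over the maximum and uses $\min\{n_t,k_t+\uQ_t(s_t,u_t)\}=\uv_t$. Backward induction yields $x_t\le\max_{t\le j\le T}\min\{n_t,\dots,n_{j-1},\uv_j\}$. In particular, $x_0\le b_T$. \qed

\section*{Appendix B - Proof that the Explicit Bounds are Optimal}

We prove Theorem \ref{thm:sharp}. The upper bounds follow from Theorem \ref{thm:bounds}. In parts a) and b), we use the covering specification of indicators for a model $F$ that does not depend on $u$. Both actions then minimize $\uQ_0$, and Theorem \ref{thm:exact}c gives $\cL^*=G$ over systems with observable costs. By Remark \ref{rem:source}, we may also require $F$ to be the conditional range.

\textit{a)} If $\gamma L\le1$, take a single state and let $F$ allow the costs $0$ and $\epsilon$. The subset with cost $0$ is within distance $\epsilon$ of $F$. Hence $\uL_0=0$ and $G=\epsilon/(1-\gamma)$.

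If $\gamma L>1$, take $\cS=\{0,\epsilon\}\subset\mathbb R$, $s_0=0$, and $F(s,u)=\{Ls\}\times\cS$. Each value iterate after the initial zero function equals $Ls$ plus a constant, so all iterates are $L$-Lipschitz. The subset $\{(Ls,0)\}$ is within distance $\epsilon$ of $F(s,u)$. Hence $\uL_0(0)=0$, whereas $\oL_0(0)=\gamma L\epsilon/(1-\gamma)$.

For the remaining parts, take $\cS=[0,R]$ with $R$ specified below, $s_0=0$, and
\[
\phi(x):=\min\{\mu(x),R\},\qquad\psi(x):=\min\{\mu(x)+\epsilon,R\},\qquad I(x):=[\phi(x),\psi(x)].
\]
The interval $I(x)$ has length at most $\epsilon$. By monotonicity and subadditivity, its endpoints move by at most $\mu(|x-\tilde x|)$ when $x$ is replaced by $\tilde x$. Let $x_0=0$ and $x_{t+1}=\psi(x_t)$. This sequence is non-decreasing and agrees with $e_t$ until it reaches $R$. Therefore, $x_t=\min\{e_t,R\}$.

\textit{b)} Let $R=\cm$ and $F(x,u)=\{(\cm-x',x'):x'\in I(x)\}$. This model has modulus $\mu$. Since $(\cm,0)\in F(0,u)$, we have $\oL_0(0)=\am$. The single point with $x'=\psi(x)$ is within distance $\epsilon$ of all of $F(x,u)$. Hence,
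\[
\uL_0(0)\le\sum_{t=0}^\infty\gamma^t(\cm-x_{t+1})=\am-\Phi(\epsilon),
\]
and $G\ge\Phi(\epsilon)$.

\textit{c)} Let $R=\gamma\cm$ and
\[
\hat\rho(c,x'|x,u):=\begin{cases}0,&x'\in I(x),\ c=0,\\ -\phi(x),&x'\in I(x),\ 0<c\le\cm,\\ -\infty,&\text{otherwise.}\end{cases}
\]
Replacing $x$ by $\tilde x$ moves both the interval and the penalty by at most $\mu(|x-\tilde x|)$, so this model has modulus $\mu$. We construct two systems, indexed by $i\in\{1,2\}$, with $A_0=0$ and uninformative observations. Only the first action has an effect.

If $U_0\ne i$, then $\hat S_t=0$ for all $t$, and the costs range independently over $\cC$. The accrued distribution is the indicator of $\cC\times\{0\}$. It is covered by $\hat\rho(\cdot|0,u)$ and is within distance $\epsilon$ of it. The worst-case cost is $\am$.

If $U_0=i$, then $\hat S_t=x_t$, and $C_0$ ranges over $[0,\cm-\epsilon]$. Let
\[
\alpha_1:=\cm-\epsilon,\qquad\alpha_{t+1}:=\alpha_t+\max\{0,\ \gamma^t\cm-x_{t+1}\}.
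\]
At each $t\ge1$, the cost $0$ is always feasible, and the costs in $(0,\cm]$ are feasible if and only if $A_t\le\alpha_t-x_{t+1}$. Our assumption on $\epsilon$ gives $x_{t+1}\le\gamma\cm\le\alpha_1\le\alpha_t$. If $A_t$ has the range $[0,\alpha_t]$, then $A_{t+1}$ has the range
\[
[0,\alpha_t]\cup[0,\ \alpha_t-x_{t+1}+\gamma^t\cm]=[0,\alpha_{t+1}].
\]
By induction, $A_t$ has the range $[0,\alpha_t]$ for all $t\ge1$. Thus, for $t\ge1$, the accrued distribution is supported on $x'=x_{t+1}=\psi(x_t)$, where it equals $0$ for $c=0$ and $-\psi(x_t)$ for $c>0$. It is covered by $\hat\rho(\cdot|x_t,u)$. Any point of the model's hypograph with $p>-\am$ can be moved into the hypograph of the accrued distribution by replacing $x'$ with $\psi(x_t)$ and lowering $p$ by $\psi(x_t)-\phi(x_t)$. Each change is at most $\epsilon$, and the points with $p\le-\am$ belong to both hypographs. At $t=0$, the accrued distribution is the indicator of $[0,\cm-\epsilon]\times\{x_1\}$, and we lower $c$ by at most $\epsilon$ instead of lowering $p$. Hence, both systems are consistent.

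By \eqref{eq:tail}, the worst-case cost after $U_0=i$ is
\[
\lim_{t\to\infty}\alpha_t=\am-\epsilon-\sum_{t\ge1}\min\{x_{t+1},\gamma^t\cm\}=\am-\Phi(\epsilon),
\]
where we use $e_1=\epsilon$, $x_{t+1}=\min\{e_{t+1},R\}$, and $\gamma^t\cm\le R$ for $t\ge1$. An encoded strategy selects the same first action in both systems, so it loses $\Phi(\epsilon)$ in one of them. \qed

\end{document}
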